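# The Worst-case Threshold of the Semidefinite Relaxation for PCA over Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande, Montanari and Richard showed that a spike lying in a convex cone of fractional statistical dimension $\delta$ can be estimated in Gaussian noise at a signal-to-noise ratio $\beta$ of order $\sqrt\delta$. For polyhedral cones they proposed a semidefinite relaxation of maximum likelihood. We determine how much signal this relaxation needs in the worst case.

For every polyhedral cone and every spike in it, the relaxation is exact with high probability once $\beta$ exceeds $1+\sqrt{1-\delta}$ by a constant. This curve is optimal. For every $\delta\ge(\log n)^2/\sqrt n$ bounded away from one, there are a cone with $n$ facets and a spike such that, at any constant distance below the curve, the solution has vanishing overlap with the spike. For fixed $\delta\in(0,1)$, cones with at most $n^2$ facets defeat $o(\log n)$ levels of the sum-of-squares hierarchy up to the same curve. For $(\log n)^5/n\le\delta\le(\log n)^2/\sqrt n$ and polynomially many inequalities, the worst-case threshold for estimation by the basic relaxation is $\sqrt n\,\delta$, up to logarithmic factors.

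## 1 Introduction

Prior knowledge about a principal component often takes the form of linear inequalities, such as positivity, monotonicity or convexity. A standard way to use it is to add the products of these inequalities to the semidefinite program for the top eigenvalue. One would expect more informative inequalities to lower the signal strength that this method needs. We show that, in the worst case and over a wide range of parameters, they raise it.

We work in the model of Deshpande, Montanari and Richard [6]. A unit vector $v_0$ belongs to a known polyhedral cone $\mathcal C=\{x\in\mathbb R^n: Ax\ge0\}$, where $A$ has nonzero rows $a_1,\dots,a_m$. One observes
$$X=\beta\,v_0v_0^{\mathsf T}+Z,\qquad\beta\ge0. \tag{1}$$
The noise $Z$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. The size of the cone is measured by its fractional statistical dimension
$$\delta=\delta(\mathcal C)=\tfrac1n\,\mathbb E\|\mathsf P_{\mathcal C}(g)\|^2,\qquad g\sim\mathsf N(0,I_n),$$
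where $\mathsf P_{\mathcal C}$ is the Euclidean projection. The maximum likelihood problem and the relaxation of [6, Section 6] are
$$\mathsf{ML}(X)=\max\{\langle x,Xx\rangle:\ x\in\mathcal C,\ \|x\|=1\},$$
$$\mathsf{SDP}(X)=\max\{\langle X,V\rangle:\ V\succeq0,\ \operatorname{Tr}V=1,\ AVA^{\mathsf T}\ge0\}. \tag{2}$$
The last inequality is entrywise.

The maximizer $\widehat V$ of (2) is almost surely unique. We call the relaxation *exact* if $\mathsf{SDP}(X)=\mathsf{ML}(X)$. In that case $\widehat V=\hat v\hat v^{\mathsf T}$, with $\hat v$ a maximum likelihood estimator. We measure accuracy by the *overlap* $\langle v_0,\widehat Vv_0\rangle\in[0,1]$.

There are two natural benchmarks. Maximum likelihood is accurate when $\beta$ is a large multiple of $\sqrt\delta$, and so is projected power iteration from a warm start [6]; see also [15]. The top eigenvector of $X$, which ignores the cone, is correlated with $v_0$ when $\beta>1$ [5].

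**Remark 1.1.** For the nonnegative orthant, simulations in [6] suggested that (2) is exact at every $\beta$. Bandeira, Kunisky and Wein [2] showed that this is a finite-size effect. They proved that $\mathsf{SDP}(Z)\to2$ for the orthant, whereas $\mathsf{ML}(Z)\to\sqrt2$ [10]. Their theorem, the closest earlier result, concerns one cone and pure noise. We study all polyhedral cones in the presence of a signal.

Set
$$\beta_*(\delta)=1+\sqrt{1-\delta}.$$
Our results follow, under the titles of the sections that contain them. Here $\varepsilon>0$ is any constant.

**Exactness for every polyhedral cone.** If $\beta\ge\beta_*(\delta)+\varepsilon$, then (2) is exact with high probability. Nothing is assumed about the number or the conditioning of the inequalities.

**A matching lower bound.** For each $\delta$ between $(\log n)^2/\sqrt n$ and $1-2/n$, there are a simplicial cone and a signal for which the overlap vanishes whenever $\beta\le\beta_*(\delta)-\varepsilon$. At the lower end of this range, maximum likelihood works at $\beta$ of order $n^{-1/4}\log n$ and unconstrained PCA works above $1$. The relaxation needs $\beta=2$.

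**Sum-of-squares relaxations.** For fixed $\delta\in(0,1)$, the same curve is the worst-case threshold at every level $o(\log n)$ of the hierarchy, already for cones with $n^2$ facets. With exponentially many facets this extends to levels $o(n)$.

**Cones of small statistical dimension.** If $m$ is polynomial in $n$, the overlap tends to one once $\beta\gg(n\delta+1)(\log n)^{3/2}/\sqrt n$. This is optimal up to logarithms for $(\log n)^5\le n\delta\le\sqrt n(\log n)^2$.

The cone, the signal and $\beta$ may depend arbitrarily on $n$. "With high probability" (w.h.p.) and $o_P(1)$ refer to $n\to\infty$, and limits of random variables are in probability. All proofs are in the Supplement.

## 2 Exactness for every polyhedral cone

The threshold for a particular cone and signal is expressed through the projection of a noisy copy of the signal.

**Definition 2.1.** Let $\psi(s)=\mathbb E\|\mathsf P_{\mathcal C}(v_0+\sqrt{s/n}\,g)\|^2$. Define $\tau=\tau(\mathcal C,v_0)$ by
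$$\frac1\tau=\sup_{s\ge0}\,2\Big(\sqrt{s\,\psi(s)}-s\Big).$$

**Theorem 1.** *For every polyhedral cone $\mathcal C$ and unit vector $v_0\in\mathcal C$, we have $1\le\tau\le\beta_*(\delta)$. Moreover, for fixed $\varepsilon>0$:*

*(a) If $\beta\ge\tau+\varepsilon$, then (2) is exact w.h.p., and $\langle v_0,\widehat Vv_0\rangle\ge1-\sqrt\delta-o_P(1)$.*

*(b) If $\beta\le\tau$, then $\mathsf{SDP}(X)\le2+o_P(1)$.*

In particular, for fixed $\beta>2$ the relaxation w.h.p. finds and certifies the maximum likelihood estimator over any polyhedral cone. It needs no initialization.

The proof shows that $\tau$ is the point at which $\mathsf{ML}(X)$ rises above the spectral edge $2$. From there on, a dual witness of rank at most two is available. For the orthant, the limit of $\mathsf{ML}(X)$ was computed in [10] by message passing. For general cones we use an interpolation.

## 3 A matching lower bound

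Call a compact set $\mathcal F$ of matrices a *strengthening* of (2) if it is contained in the feasible set of (2) and contains $xx^{\mathsf T}$ for every unit $x\in\mathcal C$. The feasible set itself is one example. Call $\mathcal F$ *saturated* if
$$\max_{V\in\mathcal F}\langle Z,V\rangle\to2 .$$
Theorem 1(a) holds for every strengthening. For saturated ones it has a converse.

**Proposition 3.1.** *Let $\mathcal F$ be a saturated strengthening, and let $\beta\le\tau-\varepsilon$ with $\varepsilon>0$ fixed. Then every maximizer $\widehat V$ of $\langle X,V\rangle$ over $\mathcal F$ satisfies*
$$\langle v_0,\widehat Vv_0\rangle\to0,\qquad \langle X,\widehat V\rangle-\mathsf{ML}(X)\ge\varepsilon(1-\sqrt\delta)-o_P(1).$$

So when $\delta$ is bounded away from one, the overlap of a saturated relaxation jumps at $\tau$. Saturation can occur together with the largest possible value of $\tau$.

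**Theorem 2.** *Let $(\log n)^2/\sqrt n\le\delta_n\le1-2/n$. For large $n$ there are a simplicial cone $\mathcal C\subset\mathbb R^n$ with $\delta(\mathcal C)=\delta_n$ and a unit vector $v_0\in\mathcal C$ such that (2) is saturated and $\tau=\beta_*(\delta_n)-o(1)$.*

The cone is the product of a ray and a cone over a regular simplex. For $1+\varepsilon\le\beta\le\beta_*(\delta_n)-\varepsilon$ the overlap vanishes, yet deleting the valid constraints $AVA^{\mathsf T}\ge0$ would make it $1-\beta^{-2}+o_P(1)$ [5]. The reason is that the constraints lower the value of solutions near the signal, while a high-rank matrix built from the noise still attains $2$.

## 4 Sum-of-squares relaxations

One may try to improve (2) by multiplying more inequalities. For $D\ge1$, consider linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $2D$ such that
$$\widetilde{\mathbb E}\,1=1,\qquad \widetilde{\mathbb E}\big[(\|x\|^2-1)p(x)\big]=0,\qquad \widetilde{\mathbb E}\Big[p(x)^2\prod_{j=1}^k\langle a_{i_j},x\rangle\Big]\ge0. \tag{3}$$
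These conditions are imposed for all polynomials $p$, all $k\ge0$ and all indices for which the total degree is at most $2D$. The matrices $\widetilde{\mathbb E}[xx^{\mathsf T}]$ form a strengthening $\mathcal F_D$, the *level-$D$ relaxation*.

**Theorem 3.** *(a) Suppose that $\mathcal C$ contains a ball of radius $r$ centered at a unit vector, and that $1\le D=o(nr^2)$. Then $\mathcal F_D$ is saturated.*

*(b) Let $b=b_n\le n$ be positive integers, and let $\delta_n\le1-2/n$ satisfy $b\delta_n\to\infty$. For large $n$ there are a cone $\mathcal C$ with at most $n5^b$ facets and $\delta(\mathcal C)=\delta_n$, and a unit vector $v_0\in\mathcal C$, such that $\tau=\beta_*(\delta_n)-o(1)$ and $\mathcal F_D$ is saturated whenever $1\le D=o(b\delta_n)$.*

For cones as in (a) with $\delta$ bounded away from one, all these levels therefore have the same sharp threshold $\tau(\mathcal C,v_0)$, for every signal.

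In (b), the choice $b=\lfloor\log_5n\rfloor$ gives at most $n^2$ facets. The choice $b=n$ allows $n\delta_n$ to diverge arbitrarily slowly. Maximum likelihood then works at $\beta=n^{-1/2+o(1)}$, and the relaxation still needs $\beta=2$.

## 5 Cones of small statistical dimension

A gap as large as the last one requires many inequalities. Write $d=n\delta$.

**Theorem 4.** *(a) There is a universal constant $K$ such that, for every cone defined by $m\ge1$ inequalities, every unit $v_0\in\mathcal C$ and every $\beta>0$, w.h.p.*
$$\mathsf{SDP}(Z)\le K\,\frac{(d+1)\log^{3/2}(mn)}{\sqrt n},\qquad 1-\langle v_0,\widehat Vv_0\rangle\le K\,\frac{(d+1)\log^{3/2}(mn)}{\beta\sqrt n}.$$

*(b) Let $(\log n)^5\le d\le\sqrt n(\log n)^2$. For large $n$ there are a cone with $n\delta=d$, defined by at most $2n$ inequalities, and a unit vector $v_0$ in it, such that $\langle v_0,\widehat Vv_0\rangle\to0$ whenever $\beta\le d/(\sqrt n\log^2n)$.*

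Maximum likelihood works when $\beta\sqrt n\gtrsim\sqrt d$. In the range of (b), with polynomially many inequalities, the relaxation needs $\beta\sqrt n\gtrsim d$ in the worst case, up to logarithms. A quadratic loss of this kind is known for the sparse PCA relaxation [9]. Part (a) shows that no cone with polynomially many inequalities loses more. For the cone of nonnegative increasing sequences, $d=O(\log^2n)$ (see [6]), so (2) is consistent at $\beta=\mathrm{polylog}(n)/\sqrt n$.

Our lower bounds concern the value and the overlap of these relaxations. They do not exclude other algorithms, or other ways of processing $\widehat V$. We have not determined the logarithmic factors in Theorem 4.

---

# Supplement

Section A collects general facts. Sections B to E prove Theorems 1 to 4.

## A Preliminaries

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We use that $\|Z\|\to2$, that the spectrum of $Z$ follows the semicircle law, and that its eigenvectors are Haar distributed [1].

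The Sudakov–Fernique inequality with equal means [14] gives, for deterministic $u$ and $t\ge0$,
$$\mathbb E\max_{x\in\mathcal C,\|x\|=1}\big\{2\langle u,x\rangle+t\langle x,Zx\rangle\big\}\le2\,\mathbb E\|\mathsf P_{\mathcal C}(u+tg/\sqrt n)\|. \tag{4}$$
This is the comparison of $\langle x,Zx\rangle$ with $2\langle g,x\rangle/\sqrt n$ made in [6, Supplement, Lemma 3.1]. By the Gaussian Poincaré inequality, the maximum has variance at most $2t^2/n$. In particular,
$$\mathsf{ML}(Z)\le2\sqrt\delta+o_P(1). \tag{5}$$

The function $\mathsf{SDP}$ is finite and convex, and its subdifferential is the set of maximizers. It is differentiable almost everywhere, so $\widehat V$ is almost surely unique.

### A.1 A dual witness

The next lemma is a variant of known arguments for forms with a single eigenvalue of one sign [8], and for products of linear constraints [13].

**Lemma A.1.** *For every symmetric $M$, we have $\mathsf{SDP}(M)\le\max\{\mathsf{ML}(M),\lambda_2(M)\}$.*

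*Proof.* Let $\lambda$ exceed the right side. We show that $\mathsf{SDP}(M)\le\lambda$, which is clear if $\lambda\ge\lambda_1(M)$.

Otherwise, the form $Q(x)=\langle x,(M-\lambda I)x\rangle$ equals $\xi_1^2-\xi_2^2-\dots-\xi_n^2$ in suitable linear coordinates. It is negative on $\mathcal C\setminus\{0\}$. Hence $\mathcal C$ is disjoint from the compact convex set $\mathcal B=\{\xi_1=1,\ Q\ge0\}$ and from $-\mathcal B$. Strict separation gives linear forms $f,f'$, both positive on $\mathcal B$, with $f\ge0$ and $f'\le0$ on $\mathcal C$.

Positivity on $\mathcal B$ means that both coefficient vectors lie in the open forward Lorentz cone. Scale them to Lorentz norm one. Their sum then lies in that cone and is Lorentz-orthogonal to their difference. After a Lorentz change of coordinates, we thus have $f=c\xi_1+s\xi_2$ and $f'=c\xi_1-s\xi_2$ with $c^2-s^2=1$. Therefore
$$ff'=c^2\xi_1^2-s^2\xi_2^2\ge c^2Q.$$

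By Farkas' lemma, $f(x)=\langle p,Ax\rangle$ and $-f'(x)=\langle p',Ax\rangle$ with $p,p'\ge0$. Put $Y=(pp'^{\mathsf T}+p'p^{\mathsf T})/(2c^2)\ge0$. The last display says that $M+A^{\mathsf T}YA\preceq\lambda I$. For feasible $V$ we get $\langle M,V\rangle\le\lambda-\langle Y,AVA^{\mathsf T}\rangle\le\lambda$. ∎

### A.2 The threshold $\tau$

For a unit vector $u$, let
$$\psi_u(s)=\mathbb E\|\mathsf P_{\mathcal C}(u+\sqrt{s/n}\,g)\|^2,\qquad\varphi_\lambda(u)=\sup_{s\ge0}\big\{2\sqrt{s\psi_u(s)}-\lambda s\big\}.$$
Thus $\psi=\psi_{v_0}$, $\varphi_2(v_0)=1/\tau$, and $\psi_u(s)\le1+s$.

**Lemma A.2.** *(i) $1\le\tau\le\beta_*(\delta)$.*

*(ii) For $\lambda>2$, we have $\varphi_\lambda(-v_0)\le\varphi_\lambda(v_0)$ and $\tau^{-1}-\sqrt{\lambda-2}\le\varphi_\lambda(v_0)\le\tau^{-1}$.*

*(iii) If $\mathcal C=\mathbb R_+\times\mathcal K$ and $v_0=e_1$, then $\tau\ge\beta_*(\delta+\frac1{2n})$.*

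*Proof.* We have $\|\mathsf P_{\mathcal C}(y)\|^2=\max_{z\in\mathcal C}\{2\langle y,z\rangle-\|z\|^2\}$. For $x\in\mathcal C$, take $y=w+x$ and $z=\mathsf P_{\mathcal C}(w)+x$. This gives
$$\|\mathsf P_{\mathcal C}(w+x)\|^2\ge\|\mathsf P_{\mathcal C}(w)\|^2+2\langle w,x\rangle+\|x\|^2. \tag{6}$$

(i) With $x=v_0$ and $w=\sqrt{s/n}\,g$, (6) gives $\psi(s)\ge1+\delta s$. Since $\beta_*+\delta/\beta_*=2$,
$$2\sqrt{s(1+\delta s)}\le\beta_*s+\frac{1+\delta s}{\beta_*}=2s+\frac1{\beta_*}.$$
Equality holds at $s=1/(\beta_*^2-\delta)$, or in the limit $s\to\infty$ if $\delta=1$. Hence
$$\sup_{s\ge0}2\big(\sqrt{s(1+\delta s)}-s\big)=1/\beta_*(\delta). \tag{7}$$
Now use $1+\delta s\le\psi(s)\le1+s$.

(ii) With $x=2v_0$ and $w=-v_0+\sqrt{s/n}\,g$, (6) gives $\psi_{-v_0}\le\psi$. The upper bound on $\varphi_\lambda(v_0)$ is immediate.

For the lower bound, Moreau's decomposition gives
$$\psi(s)-s=1-s\,\mathbb E\operatorname{dist}^2\big(v_0/\sqrt s+g/\sqrt n,\ \mathcal C\big).$$
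Adding an element of $\mathcal C$ does not increase the distance to $\mathcal C$. So $\psi(s)-s$ is nonincreasing. Put
$$f(s)=2\big(\sqrt{s\psi(s)}-s\big)=\psi(s)-s-\big(\sqrt{\psi(s)}-\sqrt s\big)^2.$$
For $s\ge s_0>0$ we have $f(s)\le\psi(s_0)-s_0$. If this bound is negative, then $f(s)\le f(0)=0$. Otherwise $s_0\le\psi(s_0)\le1+s_0$, and so $f(s)\le f(s_0)+1/(4s_0)$. Consequently
$$\frac1\tau\le\max_{[0,s_0]}f+\frac1{4s_0}\le\varphi_\lambda(v_0)+(\lambda-2)s_0+\frac1{4s_0}.$$
Take $s_0=1/(2\sqrt{\lambda-2})$.

(iii) The first coordinate contributes at most $1+s/n$ to $\psi(s)$. The others contribute $s(\delta-\frac1{2n})$. Apply (7) with $\delta+\frac1{2n}$ in place of $\delta$. ∎

### A.3 Prescribing the statistical dimension

Both of our examples have the form $\mathcal C=\mathbb R_+\times T\mathcal K$, with $\mathcal K\subset\mathbb R^{n-1}$ fixed and $T$ invertible. In this case
$$n\delta(\mathcal C)=\frac12+\mathbb E\max_{y\in\mathcal K,\|y\|=1}\frac{\langle g,Ty\rangle_+^2}{\|Ty\|^2},$$
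which is continuous in $T$.

Suppose that, along a family of matrices $T$, the cones $T\mathcal K$ stay in a fixed half-space and eventually contain each of its interior points. Then $n\delta(\mathcal C)\to\frac12+(n-\frac32)=n-1$, by dominated convergence.

## B Proof of Theorem 1

For $M\succ0$, let
$$\Xi(h,M)=\max_{x\in\mathcal C}\{2\langle h,x\rangle-\langle x,Mx\rangle\},$$
and let $x(h,M)$ be the maximizer. Optimality along a ray gives $\langle h,x\rangle=\langle x,Mx\rangle=\Xi(h,M)$ at $x=x(h,M)$.

Also, $\langle h-Mx,y-x\rangle\le0$ for all $y\in\mathcal C$. For $M,M'\succeq\kappa I$, this variational inequality yields
$$\|x\|\le\frac{\|h\|}\kappa,\qquad\|x(h',M')-x\|\le\frac{\|h'-h\|+\|M'-M\|\,\|x\|}\kappa, \tag{8}$$
$$0\le\Xi(h+k,M)-\Xi(h,M)-2\langle k,x\rangle\le\langle k,M^{-1}k\rangle. \tag{9}$$
For the second bound in (8), add the variational inequalities of the two problems. For (9), note that the objective at $y$ is at most $\Xi(h,M)-\langle y-x,M(y-x)\rangle$.

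**Lemma B.1.** *For fixed $\lambda>2$ and deterministic unit vectors $u$,*
$$\Xi(u,\lambda I-Z)=\varphi_\lambda(u)+o_P(1).$$

*Proof.* Put $\kappa=(\lambda-2)/2$. W.h.p. $\lambda I-Z\succeq\kappa I$ and $\|Z\|\le3$.

*Upper bound.* By (8), the maximizer has norm at most $1/\kappa$. For fixed $r$, (4) and the variance bound show that the maximum over $\|x\|=r$ is at most
$$2r\sqrt{\psi_u(r^2)}-\lambda r^2+o_P(1)\le\varphi_\lambda(u)+o_P(1).$$
When $\|Z\|\le3$, this maximum is Lipschitz in $r\in[0,1/\kappa]$, with a constant that depends only on $\lambda$. Taking arbitrarily fine finite grids of radii proves the bound.

*Lower bound.* We replace the matrix noise by vector noise in small steps. The path is chosen adaptively, in the spirit of [3].

Since $2\sqrt{s\psi_u(s)}\le1+2s$, the supremum defining $\varphi_\lambda(u)$ is attained at some $q\le1/(\lambda-2)$. Fix an integer $N$ and put $\alpha=N^{-1/2}$. Take independent copies $Z_1,\dots,Z_N$ of $Z$ and $g_1,\dots,g_N$ of $g$. For $0\le j\le N$, define
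$$W_j=\alpha\sum_{i\le j}Z_i,\qquad h_j=u+\alpha\sqrt{q/n}\sum_{i>j}g_i,\qquad\Lambda_j=\{\lambda-i\alpha^2:\ i=0,\dots,N-j\},$$
$$\Gamma_j(\ell)=\Xi(h_j,\ell I-W_j)+\ell q\qquad(\ell\in\Lambda_j).$$

Let $t=j/N$. Every $\ell\in\Lambda_j$ satisfies $\ell\ge1+t+2\kappa\ge2\sqrt t+2\kappa$. By the semicircle law,
$$\tfrac1n\operatorname{Tr}(\ell I-W_j)^{-1}\to\frac2{\ell+\sqrt{\ell^2-4t}}<1.$$
Thus w.h.p., for all $j$ and all $\ell\in\Lambda_j$,
$$\ell I-W_j\succeq\kappa I,\qquad\operatorname{Tr}(\ell I-W_j)^{-1}\le n,\qquad\|h_j\|\le1+2\sqrt q. \tag{10}$$
Also $\|Z_i\|\le3$ and $\|g_i\|\le2\sqrt n$ for all $i$, w.h.p. Below, the constants in $O(\cdot)$ depend only on $\lambda$, and $o_P(1)$ is taken at fixed $N$.

Fix $j<N$ and $\ell\in\Lambda_{j+1}$. Both $\ell$ and $\ell-\alpha^2$ lie in $\Lambda_j$. We claim that
$$\Gamma_{j+1}(\ell)\ge\min\{\Gamma_j(\ell),\ \Gamma_j(\ell-\alpha^2)\}-O(\alpha^3)-o_P(1). \tag{11}$$

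Condition on $h=h_{j+1}$ and $M=\ell I-W_j$, assumed to satisfy the bounds in (10). They are independent of $g_{j+1}$ and of $Z'=Z_{j+1}$. Put $x=x(h,M)$ and
$$G(a)=\mathbb E_g\,\Xi\big(h+\alpha\sqrt{a/n}\,g,\ M\big).$$
Apply (9) to an independent Gaussian increment, and use $\operatorname{Tr}M^{-1}\le n$. This gives
$$0\le G(a')-G(a)\le\alpha^2(a'-a)\qquad(0\le a\le a'). \tag{12}$$
For bounded $a$, the variable averaged in $G(a)$ has variance $O(1/n)$, by (8), (9) and the Poincaré inequality. In particular,
$$\Xi(h_j,M)=G(q)+o_P(1). \tag{13}$$

By (8), the point $y=x(h_j,M-\alpha^2I)$ is within $O(\alpha)$ of $x$. Hence
$$\Xi(h_j,M-\alpha^2I)\le\Xi(h_j,M)+\alpha^2\|y\|^2\le G(q)+\alpha^2\|x\|^2+O(\alpha^3)+o_P(1). \tag{14}$$

Next let $z=x(h+\alpha Z'x,M)$, which is also within $O(\alpha)$ of $x$. Use it as a test point, together with the identity
$$\langle z,Z'z\rangle=2\langle Z'x,z\rangle-\langle x,Z'x\rangle+\langle z-x,Z'(z-x)\rangle.$$
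We obtain
$$\Xi(h,M-\alpha Z')\ge\Xi(h+\alpha Z'x,M)-\alpha\langle x,Z'x\rangle-O(\alpha^3).$$
Here $\langle x,Z'x\rangle=o_P(1)$. The vector $Z'x$ has the law of $(\|x\|g+\zeta x)/\sqrt n$, with $\zeta\sim\mathsf N(0,1)$ independent of $g$. The term $\zeta x/\sqrt n$ has norm $o_P(1)$, so by (9)
$$\Xi(h,M-\alpha Z')\ge G(\|x\|^2)-O(\alpha^3)-o_P(1). \tag{15}$$

If $\|x\|^2\ge q$, then $G(\|x\|^2)\ge G(q)$, and (11) follows from (13) and (15). If $\|x\|^2<q$, then (12) gives
$$G(\|x\|^2)+\ell q\ge G(q)+\alpha^2\|x\|^2+(\ell-\alpha^2)q,$$
and (11) follows from (14) and (15).

Iterating (11) over the $N$ steps gives
$$\Xi(u,\lambda I-W_N)+\lambda q\ge\min_{\ell\in\Lambda_0}\Gamma_0(\ell)-O(\alpha)-o_P(1).$$
For every $\ell>0$,
$$\Gamma_0(\ell)=\frac{\|\mathsf P_{\mathcal C}(h_0)\|^2}\ell+\ell q\ge2\sqrt q\,\|\mathsf P_{\mathcal C}(h_0)\|=2\sqrt{q\psi_u(q)}+o_P(1).$$
The last step holds because $\|\mathsf P_{\mathcal C}(h_0)\|$ has variance at most $q/n$. Since $W_N$ has the law of $Z$ and $N$ is arbitrary, the lemma follows. ∎

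*Proof of Theorem 1.* The bounds on $\tau$ are Lemma A.2(i). By interlacing, $\lambda_2(X)\le\lambda_1(Z)\to2$.

(a) Define $\lambda>2$ by $\sqrt{\lambda-2}=\varepsilon/(8+4\varepsilon)$. Since $\tau\le2$, Lemma A.2(ii) gives $(\tau+\varepsilon)\varphi_\lambda(v_0)\ge1+\varepsilon/4$. By Lemma B.1, the value $\Phi=\Xi(v_0,\lambda I-Z)$ satisfies $\beta\Phi>1$ w.h.p. Its maximizer $x\in\mathcal C$ then has
$$\langle x,(X-\lambda I)x\rangle=\beta\Phi^2-\Phi>0.$$
So w.h.p. $\mathsf{ML}(X)>\lambda>\lambda_2(X)$, and Lemma A.1 gives exactness.

For the overlap, first take $\beta=\tau+\varepsilon'$ with $0<\varepsilon'<\varepsilon$. By what we just proved and (5), w.h.p.
$$\beta\langle v_0,\widehat Vv_0\rangle\ge\mathsf{ML}(X)-\mathsf{ML}(Z)\ge2-2\sqrt\delta-o_P(1).$$
For fixed $Z$ the overlap is nondecreasing in $\beta$, because it is a subgradient of the convex function $\beta\mapsto\mathsf{SDP}(X)$. Hence for $\beta\ge\tau+\varepsilon$ it is at least $(2-2\sqrt\delta)/(2+\varepsilon')-o_P(1)$. Let $\varepsilon'\downarrow0$.

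(b) Fix $\lambda>2$. For a unit vector $x\in\mathcal C$, optimizing along its ray gives
$$\langle v_0,x\rangle^2\le\max_\pm\Xi(\pm v_0,\lambda I-Z)\cdot\langle x,(\lambda I-Z)x\rangle.$$
The maximum is at most $1/\tau+o_P(1)$, by Lemmas B.1 and A.2(ii). As $\beta\le\tau\le2$, we get $\mathsf{ML}(X)\le\lambda+o_P(1)$. Let $\lambda\downarrow2$ and apply Lemma A.1. ∎

## C Proof of Proposition 3.1 and Theorem 2

*Proof of Proposition 3.1.* Let $X_\tau=\tau v_0v_0^{\mathsf T}+Z$. Since $X\succeq Z$, saturation gives $\langle X,\widehat V\rangle\ge2-o_P(1)$. By Theorem 1(b),
$$\varepsilon\langle v_0,\widehat Vv_0\rangle\le\langle X_\tau-X,\widehat V\rangle\le\mathsf{SDP}(X_\tau)-\langle X,\widehat V\rangle\le o_P(1).$$
Convexity of $\mathsf{ML}$, (5) and $\tau\le2$ give
$$\mathsf{ML}(X)\le\Big(1-\frac\beta\tau\Big)\mathsf{ML}(Z)+\frac\beta\tau\,\mathsf{ML}(X_\tau)\le2-\varepsilon(1-\sqrt\delta)+o_P(1).\qquad∎$$

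*Proof of Theorem 2.* Let $N=n-1$ and $e=(1,\dots,1)/\sqrt N$. For $\gamma>-1$, put
$$T_\gamma=I_N+\gamma ee^{\mathsf T},\qquad\mathcal C=\mathbb R_+\times T_\gamma\mathbb R^N_+,\qquad v_0=e_1.$$
Lemma A.2(i) and (iii) give $\tau=\beta_*(\delta)-o(1)$.

*Choice of $\gamma$.* We have $T_\gamma^{-1}=I-\frac\gamma{1+\gamma}ee^{\mathsf T}$. So $T_\gamma\mathbb R_+^N$ lies in the half-space $\langle e,x\rangle\ge0$, and it exhausts the interior as $\gamma\downarrow-1$. By Section A.3, $n\delta\to n-1$ in this limit.

For $\gamma\ge0$ and $x=T_\gamma y$ with $y\ge0$, we have $\|x\|\ge\langle e,x\rangle=(1+\gamma)\|y\|_1/\sqrt N$. Thus
$$\langle g,x\rangle\le\Big(\frac{\sqrt N\,\|g\|_\infty}{1+\gamma}+|\langle g,e\rangle|\Big)\|x\|,\qquad\text{and so}\qquad n\delta\le\frac52+O\Big(\frac{n\log n}{(1+\gamma)^2}\Big).$$
By continuity, some $\gamma>-1$ gives $\delta=\delta_n$. Since $\delta_n\ge(\log n)^2/\sqrt n$, this $\gamma$ satisfies
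$$(1+|\gamma|)^2=O(\sqrt n/\log n). \tag{16}$$

*Saturation.* We adapt the feasible point used in [2]. Fix $\eta\in(0,1)$ and put $k=\lfloor\eta N\rfloor$. Let $Z'$ be the lower right $N\times N$ block of $Z$, and let $P$ project onto its top $k$ eigenvectors.

The range of $P$ is uniformly distributed. By concentration on the sphere and polarization, w.h.p. all entries of $P$ are at least $-\theta$, where $\theta=O(\sqrt{\log n/n})$; see [2, Proposition 4]. So $U=P+\theta Nee^{\mathsf T}$ is positive semidefinite and entrywise nonnegative.

Put $V'=T_\gamma UT_\gamma/k$. The constraint matrix of $\mathcal C$ is $1\oplus T_\gamma^{-1}$, so $0\oplus V'/\operatorname{Tr}V'$ is feasible for (2). By (16), the nuclear norm of $V'-P/k$ is at most
$$\frac{2|\gamma|+\gamma^2}k+\frac{\theta N(1+\gamma)^2}k=o(1).$$
Hence $\mathsf{SDP}(Z)\ge\lambda_k(Z')-o_P(1)$. The limit of $\lambda_k(Z')$ tends to $2$ as $\eta\downarrow0$. Finally, $\mathsf{SDP}(Z)\le\lambda_1(Z)\to2$. ∎

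## D Proof of Theorem 3

We use a probability distribution that satisfies each single inequality with high probability. It need not satisfy all of them at once. The same distinction underlies the logarithmic gap in [11].

(a) Let $w$ be the center of the ball. Normalize the rows so that $\|a_i\|=1$; then $\langle a_i,w\rangle\ge r$. Fix $\eta\in(0,1)$ and put $k=\lfloor\eta n\rfloor$. Let $E$ be spanned by the top $k$ eigenvectors of the compression of $Z$ to $w^\perp$. Given $Z$, let $\widetilde{\mathbb E}$ be expectation with respect to
$$x=\eta w+\sqrt{1-\eta^2}\,y,\qquad y\text{ uniform on the unit sphere of }E.$$
Since $\|x\|=1$, the first two conditions in (3) hold.

The spherical cap bound gives $\mathbb P(\langle a_i,x\rangle<0)\le e^{-k\eta^2r^2/2}$ for each $i$. Let $f=p^2\prod_j\langle a_{i_j},x\rangle$ be nonzero, of degree at most $2D$. It has at most $2D$ linear factors in the product, so
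$$\mathbb P(f<0)\le2D\,e^{-k\eta^2r^2/2}.$$

Hypercontractivity on the sphere [4] states that $\|f\|_4\le3^{j/2}\|f\|_2$ for polynomials of degree at most $j$, under the uniform probability measure. Together with Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|f\|_2\le9^D\|f\|_1$. By Cauchy–Schwarz,
$$\widetilde{\mathbb E}f\ge\|f\|_1-2\|f\|_2\sqrt{\mathbb P(f<0)}\ge\|f\|_1\Big(1-2\cdot9^D\sqrt{2D}\,e^{-k\eta^2r^2/4}\Big).$$
Since $D=o(nr^2)$, the last factor is positive for large $n$, independently of $f$ and $Z$. Thus (3) holds.

By interlacing,
$$\widetilde{\mathbb E}\langle x,Zx\rangle\ge(1-\eta^2)\lambda_{k+1}(Z)-\eta^2\|Z\|.$$
Let $n\to\infty$ and then $\eta\downarrow0$.

(b) Split $y\in\mathbb R^{n-2}$ into at most $2n/b$ blocks $y^{(j)}$, each of size at most $b$. For each block choose a $\frac12$-net $\mathcal N_j$ of its unit sphere, with at most $5^b$ points. For $\rho>0$, let
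$$\mathcal K_\rho=\big\{(t,y):\ \langle u,y^{(j)}\rangle\le\rho t\ \text{ for all }j\text{ and all }u\in\mathcal N_j\big\}.$$
Take $\mathcal C=\mathbb R_+\times\mathcal K_\rho$ and $v_0=e_1$. There are at most $n5^b$ inequalities. Lemma A.2(i) and (iii) give $\tau=\beta_*(\delta)-o(1)$.

Points of $\mathcal K_\rho$ satisfy $\|y^{(j)}\|\le2\rho t$. Hence $t\ge0$ and $\|y\|\le2\rho t\sqrt{2n/b}$, which gives
$$n\delta\le\frac52+\frac{16\rho^2n^2}b.$$
Also $\mathcal K_\rho=(1\oplus\rho I)\mathcal K_1$, and these cones exhaust $\{t>0\}$ as $\rho\to\infty$. Since $n\delta_n\to\infty$, Section A.3 provides a $\rho$ with $\delta=\delta_n$. For large $n$ it satisfies $n\rho^2\ge b\delta_n/32$.

The unit vector $(e_1+e_2)/\sqrt2\in\mathcal C$ has distance at least $r=\rho/\sqrt{2(1+\rho^2)}$ from every bounding hyperplane. So $nr^2\ge\frac n4\min(\rho^2,1)\ge b\delta_n/128$, and part (a) applies. ∎

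## E Proof of Theorem 4

(a) We decompose the identity as $I=J+BA$, where $J$ has small Frobenius norm and the columns of $B$ are controlled by Lagrange multipliers. The bound on these columns is the classical level-one inequality [12]. Related estimates are used for lower bounds on linear programs in [7].

*The decomposition.* Moreau's decomposition and Farkas' lemma give
$$g=\mathsf P_{\mathcal C}(g)-A^{\mathsf T}y(g),\qquad y(g)\ge0.$$
By Carathéodory's theorem, we can choose $y$ measurably and supported on linearly independent rows. It then has at most linear growth, so it is integrable. Put $\bar y=\mathbb Ey$ and $h=A^{\mathsf T}\bar y$. Then $h=\mathbb E\,\mathsf P_{\mathcal C}(g)$, so $\|h\|^2\le d$.

Let $R=3mn^2$, $L=\sqrt{2\log R}$, and $\Omega=\{y_i\le R\bar y_i\text{ for all }i\}$. Markov's inequality gives $\mathbb P(\Omega^c)\le1/(3n^2)$. Let $F=\mathsf P_{\mathcal C}(g)$ on $\Omega$ and $F=g$ elsewhere. Then $g=F-\mathbf 1_\Omega A^{\mathsf T}y$, and therefore
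$$I=\mathbb E[gg^{\mathsf T}]=J+BA,\qquad J=\mathbb E[gF^{\mathsf T}],\qquad B=-\mathbb E[\mathbf 1_\Omega\,gy^{\mathsf T}].$$

By Bessel's inequality and Cauchy–Schwarz,
$$\|J\|_F^2\le\mathbb E\|F\|^2\le d+\sqrt{\mathbb E\|g\|^4\,\mathbb P(\Omega^c)}\le d+1.$$
Let $b_i$ be the $i$-th column of $B$. For every unit vector $w$,
$$\langle w,b_i\rangle\le L\bar y_i+R\bar y_i\,\mathbb E\big(-\langle w,g\rangle-L\big)_+\le(L+1)\bar y_i,$$
because the last expectation is at most $e^{-L^2/2}=1/R$. So $\|b_i\|\le(L+1)\bar y_i$.

For feasible $V$, the matrix $S=AVA^{\mathsf T}$ is entrywise nonnegative. Hence
$$\sum_{i,j}S_{ij}\|b_i\|\|b_j\|\le(L+1)^2\langle h,Vh\rangle\le(L+1)^2d. \tag{17}$$

*Bounds on the noise.* The matrices $J$ and $B$ are deterministic, and $\operatorname{Var}\langle u,Zu'\rangle\le2\|u\|^2\|u'\|^2/n$. So w.h.p., for all $i,j$,
$$\|J^{\mathsf T}ZJ\|_F\le\frac{L(d+1)}{\sqrt n},\qquad|\langle b_i,Zb_j\rangle|\le\frac{2L}{\sqrt n}\|b_i\|\|b_j\|,\qquad\|J^{\mathsf T}Zb_i\|\le(L+1)\sqrt{\frac{2(d+1)}n}\,\|b_i\|.$$
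The three failure probabilities are at most $2/L^2$, $2m^2/R^2$ and $m/R$. They follow from Markov's inequality, the Gaussian tail bound and Gaussian concentration, respectively.

*Conclusion.* Expanding $V=(J+BA)V(J+BA)^{\mathsf T}$ gives
$$\langle Z,V\rangle=\langle J^{\mathsf T}ZJ,V\rangle+2\operatorname{Tr}(J^{\mathsf T}ZBAV)+\sum_{i,j}S_{ij}\langle b_i,Zb_j\rangle.$$
The first term is at most $L(d+1)/\sqrt n$, since $\|V\|_F\le1$. By (17), the third is at most $2L(L+1)^2d/\sqrt n$. For the second, use $\|V^{1/2}\|_F=1$, $S\ge0$ and (17):
$$\operatorname{Tr}(J^{\mathsf T}ZBAV)\le\|J^{\mathsf T}ZBAV^{1/2}\|_F=\Big(\sum_{i,j}S_{ij}\langle J^{\mathsf T}Zb_i,J^{\mathsf T}Zb_j\rangle\Big)^{1/2}\le\frac{\sqrt2\,(L+1)^2(d+1)}{\sqrt n}.$$
These estimates hold for all feasible $V$ at once, which proves the bound on $\mathsf{SDP}(Z)$.

Comparing $\widehat V$ with $v_0v_0^{\mathsf T}$ gives
$$\beta\big(1-\langle v_0,\widehat Vv_0\rangle\big)\le\mathsf{SDP}(Z)-\langle v_0,Zv_0\rangle.$$
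Since $|\langle v_0,Zv_0\rangle|\le L/\sqrt n$ w.h.p., the bound on the overlap follows.

(b) Let $n'=\lfloor d^2/\log^4n\rfloor$. Then $n'\le n$ and $n'\to\infty$. Also $\delta'=d/n'$ tends to zero and is at least $(\log n')^2/\sqrt{n'}$.

Take the cone $\mathcal C'\subset\mathbb R^{n'}$ and the signal given by Theorem 2 for $\delta'$. Their threshold $\tau$ tends to $2$. Set $\mathcal C=\mathcal C'\times\{0\}\subset\mathbb R^n$, by adding the inequalities $\pm x_i\ge0$ for $i>n'$. Then $n\delta(\mathcal C)=d$, and there are at most $2n$ inequalities.

The added constraints force $V_{ii}=0$ for $i>n'$. So (2) reduces to the relaxation for $\mathcal C'$ on the leading $n'\times n'$ block of $X$. Multiplied by $\sqrt{n/n'}$, this block follows model (1) in dimension $n'$, with signal-to-noise ratio $\beta\sqrt{n/n'}\le1+o(1)$. Proposition 3.1 shows that the overlap vanishes. ∎
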